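\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Dmin}{\Delta_{\min}}
\newcommand{\Dmax}{\Delta_{\max}}
\let\epsilon\varepsilon

\title{Scale Free Reinforcement Learning with Logarithmic Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Logarithmic regret bounds for reinforcement learning usually require a known scale for the rewards, and they deteriorate with the length of an episode. We remove both restrictions. Consider a terminating Markov decision process with $k$ state-action pairs, possibly with cycles, in which the learner knows only a bound $\kappa$ on the kurtosis of the optimal return. We give an algorithm whose regret over $n$ episodes against a policy class $\Pi$ is at most a universal constant times
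$k(\log n+\log k\log|\Pi|)(\kappa\Dmax+\sigma^2/\Dmin)$.
Here the gaps and the variance are those of the returns, and none of them is known. The episode length does not appear, even inside a logarithm. The coefficient of $\log n$ matches the lower bound for a $k$-armed bandit. We also show that a kurtosis bound on single steps cannot replace the bound on the return.
\end{abstract}

\section{Introduction}

Lattimore \cite{Lat17} showed that a bandit strategy can have logarithmic regret without knowing the location or scale of the payoffs, provided it has a bound on their kurtosis. This paper shows that the same information is enough for reinforcement learning. Treating each policy as an arm would give a regret proportional to the number of policies, which is typically exponential in the number of states. We reduce this to the number of state-action pairs, however long the episodes are.

A Markov decision process (MDP) has finitely many states, including an initial state and a different terminal state, and $k$ state-action pairs. Using pair $x$ produces a reward and a next state, drawn independently of the past from an unknown joint law $P_x$. An episode runs from the initial state to the terminal state and may revisit states. Its \emph{return} is the sum of its rewards. A policy chooses actions as a function of the states seen so far in the episode.

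The learner is given a finite set $\Pi$ of policies. We assume that each $\pi\in\Pi$ terminates almost surely and that its return $G_\pi$ has mean $\mu_\pi$ and finite variance $\sigma_\pi^2$. The main example is the set of all deterministic stationary policies. With $S$ non-terminal states and $A$ actions it has $k=SA$ and $\log|\Pi|=S\log A$. The model covers finite-horizon problems, discounting by random termination, and stochastic shortest paths in which every policy is proper.

Let $\mu^*=\max_{\pi\in\Pi}\mu_\pi$ and $\Delta_\pi=\mu^*-\mu_\pi$, and call $\pi$ optimal if $\Delta_\pi=0$. In each of $n\ge2$ episodes the learner picks $\pi_t\in\Pi$ and observes the whole trajectory. The regret is
\[
\Reg_n=\E\left[\sum_{t=1}^n\Delta_{\pi_t}\right].
\]
We suppose that some policy is suboptimal, so that $k,|\Pi|\ge2$. Let $\Dmin$ and $\Dmax$ be the smallest and largest positive gaps, and let $\sigma=\max_{\pi\in\Pi}\sigma_\pi$.

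Table~\ref{tab} lists the closest earlier guarantees. The scale free results with logarithmic regret are for bandits. The logarithmic bounds for MDPs rely on a range or a moment bound, and grow with the horizon or the diameter. Some assumption is unavoidable, since adapting to an arbitrary range or moment bound is costly even for bandits \cite{Lat17,HS23,GM26}.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|lllll|}
\hline
& \textbf{Model} & \textbf{Assumption on rewards} & \textbf{Rate in $n$} & \textbf{Horizon or diameter}\\ \hline
\cite{Lat17} & bandit & kurtosis of each arm & $\log n$ & --\\
\cite{DN26} & bandit & optimal arm has a visible tail & $\log n$ & --\\
\cite{JOA10,SJ19,DMMZ21,CZ25} & MDP & known range & (poly)$\log n$ & polynomial\\
\cite{ZS21,CL26} & MDP & moment bound & (poly)$\log n$ & polynomial\\
\cite{CZ24} & MDP & bounded, range unknown & $\sqrt n$ & polynomial\\
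\cite{ZJD22,ZZFD26} & MDP & nonnegative, return at most 1 & $\sqrt n$ & no dependence\\
here & MDP & kurtosis of the optimal return & $\log n$ & no dependence\\ \hline
\end{tabular}
\caption{Assumptions and regret. The $\sqrt n$ entries omit logarithms. The MDP models differ between rows. In particular, \cite{CZ24} allows adversarial rewards and \cite{ZJD22,ZZFD26} compete with all non-stationary policies.}\label{tab}
\end{table}

\begin{assumption}\label{ass}
A number $\kappa\ge1$ is known such that $\E[(G_\pi-\mu_\pi)^4]\le\kappa\sigma_\pi^4$ for every optimal $\pi\in\Pi$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let $L=\log n+\log(k)\log|\Pi|$. Under Assumption~\ref{ass}, the algorithm of \S\ref{sec:alg}, whose only inputs are $\Pi$, $\kappa$ and $n$, satisfies
\[
\Reg_n\le C\,kL\left(\kappa\Dmax+\frac{\sigma^2}{\Dmin}\right),
\]
where $C$ is a universal constant.
\end{theorem}

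The theorem holds at every $n$ and has no hidden lower-order term. Its coefficient of $\log n$ is already necessary when there is a single non-terminal state (Theorem~\ref{thm:lb1}). In terms of these parameters, an MDP with $k$ pairs is therefore asymptotically no harder than a bandit with $k$ arms. Theorem~\ref{thm:fine} gives versions that charge each pair its own gap, or each policy its own variance, and a version that does not involve $\Dmin$.

Single rewards and suboptimal policies may have arbitrarily large kurtosis. The algorithm is also exactly invariant. If each reward $r$ on a transition from $s$ to $s'$ is replaced by $cr+\phi(s')-\phi(s)$, with $c>0$ and any function $\phi$, then all returns undergo the same affine map and the algorithm makes the same choices. Neither rescaling nor potential-based shaping \cite{NHR99} affects it.

There are two limitations. The running time is proportional to $|\Pi|$ times the number of observed transitions, so the result is statistical and not computational. Also, the gaps are differences between expected returns, as in \cite{JOA10}. They can be smaller than the action gaps used in \cite{SJ19,CZ25}, so the bounds are not directly comparable when the range is known.

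The usual approach to an MDP adds a confidence bonus to each pair. Assumption~\ref{ass} concerns whole episodes and does not supply a scale for such a bonus. We instead assemble whole episodes of each policy from transitions observed under other policies. This idea appears in \cite{FMWE10,MLBP16}. The closest use is by Wang, Du, Yang and Kakade \cite{WDYK20}, who obtained a polynomial sample complexity for bounded returns with a polylogarithmic dependence on the horizon. Quantiles of visit counts, which we also use, are central in \cite{LWY21}. Our reweighting of policies follows Clarkson \cite{Cla95} and boosting \cite{FS97}. Placing a tail condition on the optimal choice alone is familiar from heavy-tailed bandits; see \cite{DN26} and its references.

\paragraph{Contributions}
The proof of Theorem~\ref{thm:main} has two new parts (\S\ref{sec:alg}). The first evaluates every policy in a given set, playing only members of that set, at about $k$ times the cost of evaluating one, whatever the episode length. The second is an elimination rule that can undo its mistakes. It is needed because only optimal policies have valid confidence intervals. Lower bounds are in \S\ref{sec:lower}.

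\paragraph{Additional notation}
The letters $C$ and $c$ denote positive universal constants that may change between lines. For $U\subseteq\Pi$, let $k(U)$ be the number of pairs that some policy in $U$ uses with positive probability. A \emph{block} of size $b$ consists of $b$ independent episodes of one policy.

\section{Algorithm and upper bound}\label{sec:alg}

\paragraph{Intervals from one block}
For a block with returns $G_1,\dots,G_b$, let $\bar G$ be their average and $s^2=\frac1b\sum_{t}(G_t-\bar G)^2$. The \emph{interval of the block} is $[\bar G-8s/\sqrt b,\ \bar G+8s/\sqrt b]$.

\begin{lemma}\label{lem:block}
Suppose the returns have mean $\mu$ and variance $v^2<\infty$.
\begin{enumerate}
\item[(a)] With probability at least $7/8$, both endpoints are within $36v/\sqrt b$ of $\mu$.
\item[(b)] If $\E[(G_1-\mu)^4]\le\kappa v^4$ and $b\ge64\kappa$, then with probability at least $7/8$ the interval contains $\mu$.
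\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $v>0$. By the inequalities of Chebyshev and Markov, each of $|\bar G-\mu|\le4v/\sqrt b$ and $s\le4v$ fails with probability at most $1/16$. This gives (a).

For (b), Chebyshev's inequality shows that $\frac1b\sum_t(G_t-\mu)^2\ge v^2/2$ except with probability $4\kappa/b\le1/16$. If also $|\bar G-\mu|\le4v/\sqrt b$, then $s^2\ge v^2/2-16v^2/b\ge v^2/4$. Hence $|\bar G-\mu|\le8s/\sqrt b$.
\end{proof}

\paragraph{Evaluating a set of policies}
Let
\[
Q=\lceil4\log|\Pi|\rceil,\qquad J=32+\lceil64\log(n)/Q\rceil .
\]
The procedure \textsc{Replay}$(U,b)$ takes a nonempty set $U\subseteq\Pi$ and a block size $b$. It runs for $Q$ rounds.

A round starts with $J$ empty \emph{tables}, each having one list for every pair $x$. The outcomes (reward and next state) observed at $x$ during the round are dealt in rotation to the $J$ lists for $x$. To \emph{replay} $\pi$ on a table, simulate $b$ consecutive episodes of $\pi$, reading the next unread entry of the list for $x$ whenever $\pi$ uses $x$. Every policy starts from the beginning of the lists, so different policies share the data. The replay is \emph{incomplete} if it needs an entry that is not yet there, and \emph{complete} otherwise.

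Let $f_r(\pi)$ be the fraction of the tables of round $r$ on which the replay of $\pi$ is incomplete. It can only decrease during round $r$, and is frozen when the round ends. In round $r$ the procedure sets
\[
p_r(\pi)\ \propto\ \exp\Big(\sum_{r'<r}f_{r'}(\pi)\Big),\qquad\pi\in U.
\]
It then repeatedly draws a policy from $p_r$ and plays it for one block, stopping as soon as
\begin{equation}\label{eq:stop}
\sum_{\pi\in U}p_r(\pi)f_r(\pi)\le\frac18 .
\end{equation}
After the last round it computes the interval of every complete replay of each $\pi\in U$. It returns $[\ell(\pi),u(\pi)]$, where $\ell(\pi)$ is the median of the lower endpoints and $u(\pi)$ is the median of the upper endpoints. This is the median device of \cite{AMS96}. We take the lower median in both cases, so $\ell(\pi)\le u(\pi)$.

\begin{theorem}\label{thm:replay}
Let $b\ge64\kappa$. The expected number of episodes played by \textsc{Replay}$(U,b)$ is at most $C\,k(U)Lb$. For each $\pi\in U$, the following hold with probability at least $1-2|\Pi|^{-4}n^{-2}$.
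\begin{enumerate}
\item[(a)] Both $\ell(\pi)$ and $u(\pi)$ are within $36\sigma_\pi/\sqrt b$ of $\mu_\pi$.
\item[(b)] If $\E[(G_\pi-\mu_\pi)^4]\le\kappa\sigma_\pi^4$, then $\ell(\pi)\le\mu_\pi\le u(\pi)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For every round and pair $x$, draw in advance an infinite i.i.d.\ sequence from $P_x$, all sequences being independent. Let successive uses of $x$ in that round reveal successive terms. Dealing the whole sequences gives $QJ$ independent infinite tables, of which the learner sees initial segments.

Whenever a list is chosen on the basis of the entries already read, its next entry is a fresh draw from the corresponding $P_x$. This has two consequences.
\begin{enumerate}
\item[(i)] For fixed $\pi$, the replays on the $QJ$ infinite tables are independent blocks of $\pi$. A complete replay coincides with the replay on the infinite table.
\item[(ii)] Given the earlier rounds, the blocks played in round $r$, continued indefinitely, are i.i.d. Each is a block of a policy drawn from $p_r$.
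\end{enumerate}
The played blocks and the replays depend on each other. We will combine (i) and (ii) only through a union bound.

\emph{Step 1: every policy has at least $QJ/2$ complete replays.}
Let $W_r=\sum_{\pi\in U}\exp(\sum_{r'\le r}f_{r'}(\pi))$. Since $e^f\le1+2f$ on $[0,1]$, the stopping rule (\ref{eq:stop}) gives $W_r\le\frac54W_{r-1}$. Hence $W_Q\le|\Pi|e^{Q/4}\le e^{Q/2}$, and so $\sum_rf_r(\pi)\le Q/2$ for every $\pi\in U$.

\emph{Step 2: rounds are short.}
Fix a round and condition on the earlier ones. Write $p=p_r$ and $d=k(U)$, and let $\tau$ be the number of blocks played. Let $T_x$ be the number of uses of $x$ in a block of a policy drawn from $p$. It is finite almost surely, and we use nothing else about its size. For $0<\alpha\le1/(8e)$ and each of the $d$ relevant pairs, define
\[
t_x=\min\{t\in\{0,1,2,\dots\}:\P(T_x>t)\le\alpha/d\}.
\]
Then
\begin{equation}\label{eq:quantile}
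\P(T_x>t_x)\le\frac\alpha d\le\P(T_x\ge t_x).
\end{equation}

The first inequality limits how much data the replays need. Let $Z_j$ be the $p$-measure of the set of policies whose replay on the $j$th infinite table reads more than $t_x$ entries for some $x$. The variables $Z_1,\dots,Z_J$ are i.i.d.\ in $[0,1]$, and $\E Z_j\le\alpha$ by (i) and (\ref{eq:quantile}). By Chernoff's bound and $J\ge32$,
\begin{equation}\label{eq:demand}
\P\Big(\frac1J\sum_jZ_j>\frac18\Big)\le(8e\alpha)^{J/8}\le(8e\alpha)^4.
\end{equation}

The second inequality shows that this much data arrives quickly. Let $M=\lceil2d(J+\log d)/\alpha^2\rceil$, and let $B_x$ count the blocks among the first $M$ played that use $x$ at least $t_x$ times. By (ii), $B_x$ is binomial with success probability at least $\alpha/d$. Thus $\P(B_x<J)\le e^J\E[e^{-B_x}]\le\exp(J-M\alpha/(2d))$, and
\begin{equation}\label{eq:supply}
\P(B_x<J\text{ for some }x)\le\exp\big((J+\log d)(1-1/\alpha)\big)\le e^{1-1/\alpha}.
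\end{equation}

Suppose that neither of the events in (\ref{eq:demand}) and (\ref{eq:supply}) occurs. After $M$ blocks, each pair $x$ has been used at least $Jt_x$ times, so every table holds at least $t_x$ entries for $x$. The left side of (\ref{eq:stop}) is then at most $\frac1J\sum_jZ_j\le\frac18$, and hence $\tau\le M$. Taking $\alpha=y^{-1/2}$ gives
\[
\P\big(\tau>\lceil2d(J+\log d)y\rceil\big)\le(8e)^4y^{-2}+e^{1-\sqrt y}\qquad\text{for all }y\ge(8e)^2.
\]
Integrating over $y$ yields $\E\tau\le Cd(J+\log d)$. Since $Q(J+\log d)\le CL$, the bound on the number of episodes follows.

\emph{Step 3: the medians are accurate.}
Fix $\pi$ and one of the two conclusions of Lemma~\ref{lem:block} whose hypotheses $\pi$ satisfies. By (i) and Hoeffding's inequality, it fails on fewer than $QJ/4$ of the infinite tables, except with probability $e^{-QJ/32}\le|\Pi|^{-4}n^{-2}$. By Step 1 it then holds for a strict majority of the complete replays, whichever replays these are. Each conclusion is a collection of one-sided inequalities on the endpoints, so it passes to the medians.
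\end{proof}

\paragraph{Algorithm}
Level $i\ge1$ uses the block size $b_i=4^i\lceil16\kappa\rceil$. To \emph{evaluate a set at level $i$}, call \textsc{Replay} with block size $b_i$ on those members that have no level-$i$ interval yet, if there are any. The results $[\ell_i(\pi),u_i(\pi)]$ are stored and never recomputed.

Ordinary elimination is unsafe. A policy with a rare large loss can appear to be both excellent and noiseless, and so eliminate the optimal policy. The algorithm therefore keeps a threshold $\theta$ that justifies all current eliminations. If no surviving policy can reach $\theta$ any longer, it lowers the threshold and reconsiders everyone. We call this an \emph{appeal}.

Start with $\cA=\Pi$ and $\theta=-\infty$. Run the following phases $j=1,2,\dots$ until $n$ episodes have been played.
\begin{enumerate}
\item Evaluate $\cA$ at level $j$. Let $\lambda_j=\max_{\pi\in\cA}\ell_j(\pi)$ and $\bar\lambda_j=\max_{\pi\in\cA}u_j(\pi)$. Remove from $\cA$ every $\pi$ with $u_j(\pi)<\lambda_j$.
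\item If $\bar\lambda_j\ge\theta$, replace $\theta$ by $\max\{\theta,\lambda_j\}$ and end the phase.
\item Otherwise hold an appeal. Set $\theta=\lambda_j$ and $\cB=\Pi$. For $i=1,\dots,j$, evaluate $\cB$ at level $i$ and remove from $\cB$ every $\pi$ with $u_i(\pi)<\lambda_j$. Finally add $\cB$ to $\cA$.
\end{enumerate}

Let $e_i(\pi)=36\sigma_\pi/\sqrt{b_i}$. A level-$i$ interval for $\pi$ is \emph{good} if its endpoints are within $e_i(\pi)$ of $\mu_\pi$ and, when $\pi$ is optimal, it contains $\mu^*$. A call to \textsc{Replay} is \emph{regular} if all intervals computed before it are good.

For the analysis, take any nonnegative sequence $\epsilon_1\ge\epsilon_2\ge\cdots$ that tends to zero and satisfies
\begin{equation}\label{eq:eps}
e_i(\pi)\le\max\{\epsilon_i,\Delta_\pi/4\}\qquad\text{for all }i\text{ and }\pi\in\Pi.
\end{equation}
Let $m=\min\{i\ge1:4\epsilon_i<\Dmin\}$.

\begin{lemma}\label{lem:appeal}
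There is only one call at level $1$. For $i\ge1$, every policy in a regular call at level $i+1$ has $\Delta_\pi\le4\epsilon_i$. If $i<m$, there are at most $m-i+2$ regular calls at level $i+1$.
\end{lemma}

\begin{proof}
The first call evaluates all of $\Pi$, which proves the first claim. By induction, the following hold at the end of phase $j$.
\begin{enumerate}
\item[(A)] Every $\pi\notin\cA$ has $u_i(\pi)<\theta$ for some $i$.
\item[(B)] Every $\pi\in\cA$ has $u_j(\pi)\ge\lambda_j$.
\item[(C)] Some $\pi\in\cA$ has $u_j(\pi)\ge\theta$.
\end{enumerate}
For (A), note that $\theta\ge\lambda_j$, and that $\theta$ decreases only in an appeal, where every policy is compared with the new value. Statement (B) is immediate. For (C), the policy attaining $\bar\lambda_j$ survives because $\bar\lambda_j\ge\lambda_j$, and in both cases the new $\theta$ is at most $\bar\lambda_j$.

From now on consider the algorithm only up to the first interval that is not good. At the end of phase $j$ there is a $w\in\cA$ with $u_j(w)\ge\mu^*$. Indeed, if $\cA$ contains an optimal policy, take that policy. Otherwise (A), applied to an optimal policy, gives $\mu^*<\theta$, and (C) provides $w$.

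This policy has $\Delta_w\le e_j(w)=2e_{j+1}(w)$, so (\ref{eq:eps}) forces $e_{j+1}(w)\le\epsilon_{j+1}$. Therefore
\[
\lambda_{j+1}\ge\ell_{j+1}(w)\ge\mu^*-\Delta_w-e_{j+1}(w)\ge\mu^*-3\epsilon_{j+1}.
\]
Also $\lambda_1\ge\mu^*-\epsilon_1$, because the first call includes an optimal policy. So $\lambda_j\ge\mu^*-3\epsilon_j$ for all $j$.

Now suppose that $u_i(\pi)\ge\lambda_j$ for some $j\ge i$. Then
\[
\Delta_\pi\le e_i(\pi)+3\epsilon_j\le\max\{\epsilon_i,\Delta_\pi/4\}+3\epsilon_i,
\]
which implies $\Delta_\pi\le4\epsilon_i$. This applies to every member of $\cA$ at the start of phase $i+1$, by (B). It also applies to every policy that reaches level $i+1$ in an appeal. The second claim follows.

In particular, at the start of a phase $j>m$ the set $\cA$ contains only optimal policies, so $\lambda_j\le\mu^*\le\bar\lambda_j$. After an appeal in such a phase, $\theta$ stays at most $\mu^*$ and there are no further appeals. Calls at level $i+1$ therefore come only from step 1 of phase $i+1$, from appeals in phases $i+1,\dots,m$, and from at most one later appeal. That is at most $m-i+2$ calls.
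\end{proof}

For each pair $x$ that some policy in $\Pi$ uses with positive probability, let
\[
\Delta_x=\max\big\{\Dmin,\ \min\{\Delta_\pi:\pi\in\Pi\text{ uses $x$ with positive probability}\}\big\}.
\]
Sums over $x$ below run over these pairs.

\begin{theorem}\label{thm:fine}
Let $\rho=\max_{\pi\in\Pi}\sigma_\pi^2/\max\{\Delta_\pi,\Dmin\}$. Under Assumption~\ref{ass}, we have $\Reg_n\le CkL\kappa\Dmax+CX$, where $X$ is the smallest of
\[
\text{(a) }\ L\sum_x\frac{\sigma^2}{\Delta_x}\log\Big(\frac{e\Delta_x}{\Dmin}\Big),\qquad
\text{(b) }\ kL\rho\log^2\Big(2+\frac{\rho}{\Dmin}\Big),\qquad
\text{(c) }\ \sigma\sqrt{kLn\log n}.
\]
\end{theorem}

\begin{proof}
Step 1 of phase $j$ always makes a call, and that call plays at least $b_j\ge4^j$ episodes. So the first $n$ episodes lie in the first $j_n=\lceil\log_4n\rceil$ phases. Imagine these phases run to completion.

Each policy is evaluated at most once per level. By Theorem~\ref{thm:replay}, applied conditionally on the history before each call, the probability that some interval is not good is at most $2j_n|\Pi|^{-3}n^{-2}\le1/n$. Calls that are not regular therefore contribute at most $\Dmax$ to the regret.

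Whether a call is regular is determined before it starts. Thus a regular call on $U$ at level $i$ has conditional expected regret at most $Ck(U)Lb_i\max_{\pi\in U}\Delta_\pi$. By Lemma~\ref{lem:appeal}, regular calls above level $m$ have no regret. For $i<m$, a regular call at level $i+1$ has $k(U)\le k_i$, where $k_i=|\{x:\Delta_x\le4\epsilon_i\}|$. Summing over calls,
\begin{equation}\label{eq:master}
\Reg_n\le CkL\kappa\Dmax+CL\sum_{i=1}^{m-1}(m-i+2)\,k_i\,b_i\epsilon_i .
\end{equation}

(a) Take $\epsilon_i=36\sigma/\sqrt{b_i}$, which halves at each level. For $i<m$ we have $b_i\epsilon_i=36^2\sigma^2/\epsilon_i$ and $m-i+2\le3+\log_2(4\epsilon_i/\Dmin)$. A pair $x$ is counted in $k_i$ only if $4\epsilon_i\ge\Delta_x$. Its total contribution to the sum in (\ref{eq:master}) is therefore at most
\[
C\sigma^2\sum_{h\ge0}\frac{3+h+\log_2(\Delta_x/\Dmin)}{2^h\Delta_x}\le\frac{C\sigma^2}{\Delta_x}\log\Big(\frac{e\Delta_x}{\Dmin}\Big).
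\]

(b) Take $\epsilon_i=\max\{e_i(\pi):\Delta_\pi\le4e_i(\pi)\}$. This sequence decreases to zero and satisfies (\ref{eq:eps}). For $i<m$, the policy $\pi$ attaining the maximum has $\max\{\Delta_\pi,\Dmin\}\le4\epsilon_i$. Hence $b_i\epsilon_i^2=36^2\sigma_\pi^2\le4\cdot36^2\rho\epsilon_i$, which gives $b_i\epsilon_i\le C\rho$ and $b_i\le C\rho/\Dmin$. It follows that $m\le C\log(2+\rho/\Dmin)$, and the sum in (\ref{eq:master}) is at most $Ck\rho m^2$.

(c) Use the sequence from (a) and fix $\epsilon>0$. Regular calls at levels $i+1$ with $4\epsilon_i\le\epsilon$ contribute at most $n\epsilon$ during the first $n$ episodes. Each level has at most $j_n+1$ calls, so the remaining levels above the first contribute at most $CkL\sigma^2\log(n)/\epsilon$. Optimise over $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:fine}(a) and the inequality $\log(ez)\le z$ with $z=\Delta_x/\Dmin$.
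\end{proof}

\begin{remark}
The proofs use only that an episode is generated by known rules from observed, independent draws from $k$ unknown distributions. The choice of the next distribution may depend on earlier draws in any way. The results therefore also hold for factored MDPs with known structure, where $k$ is the total number of rows in the conditional probability and reward tables. This can be exponentially smaller than the number of states. For a time-homogeneous MDP stopped after $H$ steps they hold with $k=SA$, and $H$ enters $L$ only through the choice of $\Pi$.
\end{remark}

\begin{remark}
If the returns are known to lie in $[0,1]$, use the block interval $\bar G\pm2/\sqrt b$ instead. The proofs then apply with $\kappa=1$ and with $1/2$ in place of every $\sigma_\pi$. This gives $\Reg_n\le CkL/\Dmin$ without Assumption~\ref{ass}. We know of no earlier logarithmic bound that is polynomial in $k$ and $\log|\Pi|$ and independent of the episode length, even in this case.
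\end{remark}

\section{Lower bounds}\label{sec:lower}

A strategy, which may depend on $n$, is \emph{consistent} on a class of problems if $\Reg_n=o(n^p)$ for every $p>0$ on each member. We use the standard change of measure of \cite{BK96}; see also \cite[Chapter 16]{LS20}. Suppose two problems in the class differ only in the law of an episode of $\pi$, and that $\pi$ is suboptimal in the first and uniquely optimal in the second. Let $K$ be the relative entropy of the first law with respect to the second. Then a consistent strategy satisfies, in the first problem,
\begin{equation}\label{eq:bk}
\liminf_{n\to\infty}\frac{\E[\text{number of plays of }\pi]}{\log n}\ge\frac1K .
\end{equation}

The first result shows that the coefficient of $\log n$ in Theorem~\ref{thm:main} is optimal up to a universal constant. It is essentially the lower bound of \cite{Lat17}, and is included for completeness.

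\begin{theorem}\label{thm:lb1}
Let $\kappa\ge3$ and $\sigma,\Delta>0$. Consider the bandit with one arm distributed as $\mathcal N(0,\sigma^2)$ and $k-1$ arms as $\mathcal N(-\Delta,\sigma^2)$. On this bandit, any strategy that is consistent on $k$-armed bandits with kurtosis at most $\kappa$ has
\[
\liminf_{n\to\infty}\frac{\Reg_n}{\log n}\ge(k-1)\max\Big\{(\kappa-1)\Delta,\ \frac{2\sigma^2}{\Delta}\Big\}.
\]
\end{theorem}

\begin{proof}
Apply (\ref{eq:bk}) to each suboptimal arm in two ways. Moving its mean just above zero gives $K$ arbitrarily close to $\Delta^2/(2\sigma^2)$. Alternatively, mix it with a point mass of weight $p=1/\kappa$ at $y$. As $y\to\infty$ the mean diverges and the kurtosis tends to $1/p+1/(1-p)-3<\kappa$. In this case $K\le-\log(1-p)\le1/(\kappa-1)$.
\end{proof}

The next theorem shows that a term of order $k\log|\Pi|\,\sigma^2/\Dmin$ is also necessary for general classes. This is so even when the policies are stationary and the rewards are known. The proof is in Appendix~\ref{app}.

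\begin{theorem}\label{thm:lb2}
Let $16\le A\le D$ be integers with $4AD\le e^{A/8}$, and let $0<\epsilon\le1/2$. There is an $n\le A\log(D)/\epsilon^2$ such that for every strategy there are an MDP with $k=5A$ pairs and a class of at most $D^2$ stationary policies with the following properties. Assumption~\ref{ass} holds with $\kappa=3$, we have $\sigma\le1$ and $\epsilon/2\le\Dmin\le\Dmax\le2\epsilon$, and
\[
\Reg_n\ge\frac{c\,k\log D}{\epsilon}.
\]
\end{theorem}

Finally, one might hope to assume a kurtosis bound for single steps instead of returns. Call an MDP \emph{fair} if every $P_x$ is uniform on at most two points. In a fair MDP, for every pair and every function $V$, the variable $r+V(s')$ is constant or has kurtosis $1$, the least possible value. Even so, the regret can be exponential in $k$.

\begin{theorem}\label{thm:lb3}
For each $k\ge4$ there is a fair MDP with $k$ pairs, two policies, $\sigma=0$ and $\Dmin=\Dmax=1$ on which every strategy that is consistent on fair MDPs has $\liminf_{n\to\infty}\Reg_n/\log n\ge2^{k-3}$.
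\end{theorem}

\begin{proof}
Let $H=k-3$. At the initial state, one action pays $1$ and terminates. The other enters a chain of $H+1$ states, each with a single action. Each of the first $H$ states advances or terminates with equal probability, and the last terminates. All rewards on this route are zero.

In the alternative MDP, the last state pays $0$ or $2^{H+2}$ with equal probability. This MDP is also fair, and entering the chain has value $2$. The relative entropy of one episode is $K=2^{-H}\log2$, so (\ref{eq:bk}) gives the claim.
\end{proof}

\section{Summary}

A bound on the kurtosis of the optimal return is enough for logarithmic regret in terminating MDPs. The coefficient of $\log n$ is that of a bandit with one arm per state-action pair, and the length of an episode plays no role. Several questions remain.

\paragraph{Computation}
The algorithm keeps a weight and a list of intervals for every policy. We do not know whether a comparable bound for the class of all stationary policies can be achieved in polynomial time.

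\paragraph{The term that does not grow with $n$}
Theorem~\ref{thm:lb2} matches the variance part of this term up to a factor $\log k$, but it uses a restricted policy class. For the class of all stationary policies our multiplier is $S^2A$ up to logarithms, and the dynamic programming structure may allow $SA$. We also do not know whether $\kappa\Dmax$ needs to be multiplied by $\log|\Pi|$.

\paragraph{Finer dependence on the instance}
For bandits, the bound of \cite{Lat17} charges each suboptimal arm its own gap and variance, and does not involve the variance of the optimal arm. Theorem~\ref{thm:fine} recovers the first two features separately, with extra logarithms of the problem parameters, and does not recover the third. It would be interesting to obtain all three at once in an MDP.

\appendix
\section{Proof of Theorem~\ref{thm:lb2}}\label{app}

The idea is to hide the optimal policy in a random codebook. The comparison of measures is a form of Wyner's soft covering argument \cite{Wyn75}.

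\paragraph{The instances}
Let $z_1,\dots,z_A\in\{\pm1\}^A$. The initial state has $A$ actions, all paying zero. Action $a$ leads to the state $(i,\eta)\in\{1,\dots,A\}\times\{\pm1\}$ with probability $(1+\epsilon\eta z_{a,i})/(2A)$. Each of these $2A$ states has two terminating actions, paying $+1$ and $-1$. So there are $5A$ pairs.

For $v\in\{\pm1\}^A$, the policy $(a,v)$ takes action $a$ and then, at $(i,\eta)$, the action paying $\eta v_i$. Its return lies in $\{\pm1\}$ and has mean $\epsilon\langle v,z_a\rangle/A$. Given a codebook $v_1,\dots,v_D$, let $\Pi$ consist of all policies $(a,v_d)$. There are at most $AD\le D^2$ of them.

Under $\P_0$, all the vectors $v_d$ and $z_a$ are independent and uniform. The measure $\P_a$ is the same, except that $z_a=v_{d^*}$ for a uniformly random index $d^*$. The learner knows the codebook. Set
\[
N=\Big\lfloor\frac{\log D}{4\epsilon^2}\Big\rfloor\ge\frac{\log D}{8\epsilon^2},\qquad n=\Big\lfloor\frac{AN}4\Big\rfloor\ge4N,
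\]
and let $T_a$ be the number of the $n$ episodes that start with action $a$. Choose $a$ with $\E_0T_a\le N/4$. Then $\P_0(T_a>N)\le1/4$.

\paragraph{Action $a$ is hard to recognise}
Let $Y$ be the first $N$ outcomes of action $a$, drawn in advance. Let $q_v$ be the law of $Y$ when $z_a=v$, and let $\bar q$ be the average of $q_v$ over uniform $v$. The likelihood ratio of $\P_a$ to $\P_0$ for the codebook together with $Y$ is
\[
\Lambda=\frac1D\sum_{d=1}^D\frac{q_{v_d}(Y)}{\bar q(Y)}.
\]
Under $\P_0$ and given $Y$, the summands are i.i.d.\ with mean one. Jensen's inequality gives
\[
\bar q(y)\ge\exp(\E_v\log q_v(y))=(2A)^{-N}(1-\epsilon^2)^{N/2}.
\]
Also $\sum_yq_v(y)^2=(2A)^{-N}(1+\epsilon^2)^N$ for every $v$. Hence
\[
\E_0[(\Lambda-1)^2]\le\frac1D\,\E_v\sum_y\frac{q_v(y)^2}{\bar q(y)}\le\frac1D\Big(\frac{1+\epsilon^2}{\sqrt{1-\epsilon^2}}\Big)^N\le\frac{e^{2N\epsilon^2}}{D}\le D^{-1/2}\le\frac14 .
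\]
The total variation distance between the two laws is therefore at most $1/4$.

The event $\{T_a>N\}$ is determined by the codebook, by $Y$, by the outcomes of the other actions and by the learner's randomisation. The last two are independent of the first two, and have the same law under $\P_0$ and $\P_a$. Thus $\P_a(T_a>N)\le1/2$.

\paragraph{Conclusion}
Call an instance drawn from $\P_a$ \emph{separated} if $\langle v_d,z_{a'}\rangle\le A/2$ for all $(a',d)\ne(a,d^*)$. Each of these inner products is a sum of $A$ independent uniform signs. By Hoeffding's inequality, separation fails with probability at most $ADe^{-A/8}\le1/4$.

In a separated instance, $(a,v_{d^*})$ is the unique optimal policy and has mean $\epsilon$. All other gaps lie in $[\epsilon/2,2\epsilon]$. The optimal return has kurtosis $4/(1-\epsilon^2)-3\le3$, and $\sigma\le1$.

With $\P_a$-probability at least $1/4$, the instance is separated and $T_a\le N$. On that event at least $n-N\ge3n/4$ episodes have a gap of at least $\epsilon/2$. So some separated instance has
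\[
\Reg_n\ge\frac14\cdot\frac{3n}4\cdot\frac\epsilon2\ge\frac{c\,k\log D}{\epsilon}.
\]
This completes the proof. \qed

\end{document}
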